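\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\LD}{\backslash}
\newcommand{\LDI}{\backslash^{\!*}}
\newcommand{\CI}{\mathbin{\circ^{*}}}
\newcommand{\Neg}{\mathord{\sim}}
\newcommand{\WN}{\mathord{-}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\md}{\mathrm{md}}
\let\phi\varphi

\begin{document}
\title{First Degree Entailment with Iterated Information Updates:\\ Axiomatization and Complexity\\ with and without Boolean Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder proved completeness and decidability for a logic of group knowledge and information update in which Boolean negation is definable. We extend their theorem to a family of 96 languages. Each contains conjunction, disjunction, an update box and an update diamond, and may also contain constants, material implication, two negations, group knowledge and the iterations of the two update operators. For each language we axiomatize the valid sequents by finitely many schemata, obtain countermodels of exponential size, and determine whether validity is PSPACE-complete or EXPTIME-complete. This solves their problem of axiomatizing the update diamond without Boolean negation. Their conjectured axiomatization of iterated update is unsound as printed; we prove it complete after correcting one axiom and the truth condition for iteration.
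\end{abstract}

\section{Introduction}

First Degree Entailment (FDE) is a logic for information that may have gaps and may contain contradictions \cite{Belnap}. Starting from its epistemic extension by Fagin et al.\ \cite{FHV}, Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder \cite{SPT} introduced a logic with universal knowledge, common knowledge and an update conditional $\LD$. Their main theorem gives a complete axiomatization of this logic and shows that it is decidable. Its language defines Boolean negation and has no means of repeating an update. They posed the problem of axiomatizing the update diamond $\circ$ when Boolean negation is not available, noting that it is open already for $\{\land,\lor,\LD,\circ\}$. They also conjectured an axiomatization of an iterated update operator $\LDI$, and proposed to study negations weaker than De Morgan negation.

We treat these three questions together, and we include the iteration $\CI$ of the diamond as well. Section \ref{sec:main} defines 96 languages and one modular calculus, which is complete for each of them (Theorem \ref{thm:complete}). It also sharpens decidability to the exact complexity of each logic (Theorem \ref{thm:complexity}). Section \ref{sec:iteration} refutes the conjecture as printed and proves a corrected version (Theorem \ref{thm:conjecture}). The hardest case of completeness is that of $\LDI$ and $\CI$ together without implication. Here the usual induction rules are insufficient (Theorem \ref{thm:plain}), and we use rules with a side formula.

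\textit{Related work.} The closest result is due to Sedl\'ar \cite{SedlarID}, who proves completeness and decidability for the Distributive Full Non-associative Lambek Calculus with iterative divisions. Our truth condition for $\LDI$, its fixed-point axiom and its plain induction rule correspond to his. His updates are triggered by single states instead of sets. His language has constants, fusion and right division, but neither $\circ$ nor $\CI$; we do not treat fusion or right division. The laws connecting box and diamond without negation are Dunn's \cite{Dunn}; see also \cite{CJ}. Sedl\'ar and Pun\v{c}och\'a\v{r} \cite{SP} axiomatize positive Propositional Dynamic Logic, whose modalities are indexed by programs instead of formulas. We do not use that result and have not compared its induction rules with ours. Santocanale and Venema \cite{SV} and Schr\"oder and Venema \cite{SchV} prove general completeness theorems for flat fixpoint logics over a Boolean base. Later non-classical work concerns public announcements and common knowledge in relevant logic \cite{PST}, paraconsistent action models \cite{OvD} and intuitionistic common knowledge \cite{Zenger}. To our knowledge, the questions above have not been answered before.

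\section{Updates with and without Boolean negation}\label{sec:main}

Subsection \ref{sec:defs} fixes the languages and their semantics, and Subsection \ref{sec:informal} explains the intended reading. The calculus and the two main theorems follow in Subsection \ref{sec:results}. All theorems are proved in the appendix.

\subsection{Update languages and update frames}\label{sec:defs}

Let $\Ag$ be a fixed finite non-empty set of agents. Formulas are built from a countably infinite set of variables. An \emph{update language} contains the binary connectives $\land,\lor,\LD,\circ$ and any selection of the following items:
\begin{itemize}
\item the \emph{constants} $\top$ and $\bot$;
\item material implication $\supset$, provided that the constants are selected;
\item De Morgan negation $\Neg$;
\item weak negation $\WN$;
\item the \emph{group operators} $K_G$ and $K^*_G$, for all non-empty $G\subseteq\Ag$;
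\item the iterated update box $\LDI$;
\item the iterated update diamond $\CI$.
\end{itemize}
This gives $3\cdot 2^5=96$ languages. We write $K_a$ for $K_{\{a\}}$. The four update connectives bind more tightly than $\land$ and $\lor$, and their left argument is called the \emph{antecedent}.

A \emph{frame} is a tuple $\langle S,\{R_a\}_{a\in\Ag},R,\star,R_-\rangle$. Here $S$ is a non-empty set of situations, each $R_a$ is a reflexive relation on $S$, $R\subseteq S\times\mathcal P(S)\times S$, $\star$ is an involution of $S$, and $R_-$ is any binary relation on $S$. These are the group update frames of \cite{SPT}, together with the relation suggested there for weak negation. If $RxYz$, we call $Y$ the \emph{trigger} of this transition.

A \emph{model} adds a valuation $v$, and $v(\phi)$ denotes the set of situations satisfying $\phi$. The connectives $\land,\lor,\supset,\top,\bot$ are evaluated classically at each situation. The operators $K_G$ and $K_G^*$ are the boxes of $\bigcup_{a\in G}R_a$ and of its reflexive transitive closure. Write $x\leadsto_\alpha z$ if $RxYz$ for some $Y\subseteq v(\alpha)$, and let $\leadsto_\alpha^+$ be the transitive closure of $\leadsto_\alpha$. The remaining clauses are:
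\begin{align*}
x\vDash\Neg\phi &\iff x^\star\nvDash\phi,\\
x\vDash\WN\phi &\iff z\nvDash\phi\text{ for all $z$ with }R_-xz,\\
x\vDash\alpha\LD\phi &\iff z\vDash\phi\text{ for all $z$ with }x\leadsto_\alpha z,\\
x\vDash\alpha\circ\phi &\iff z\vDash\phi\text{ for some $z$ with }x\leadsto_\alpha z,\\
x\vDash\alpha\LDI\phi &\iff z\vDash\phi\text{ for all $z$ with }x\leadsto^+_\alpha z,\\
x\vDash\alpha\CI\phi &\iff z\vDash\phi\text{ for some $z$ with }x\leadsto^+_\alpha z.
\end{align*}
A \emph{sequent} $\phi\vdash\psi$ is \emph{valid} if $v(\phi)\subseteq v(\psi)$ in every model. We use sequents because the smallest update language has no valid formulas. When $\top$ is present, validity of $\phi$ is validity of $\top\vdash\phi$.

\subsection{Informal interpretation}\label{sec:informal}

As in \cite{SPT}, a trigger stands for a piece of incoming information, and it supports $\alpha$ when all its members do. Think of a situation as the state of a database. Then $\alpha\LDI\phi$ is a safety claim: $\phi$ holds after every non-empty finite sequence of inputs, each supporting $\alpha$. The formula $\alpha\CI\phi$ is a reachability claim: some such sequence can lead to $\phi$. For example, $\alpha\CI(K_G^*p\land K_G^*\Neg p)$ says that inputs supporting $\alpha$ can make the common information of $G$ contradictory.

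With Boolean negation, each kind of claim is definable from the other. Boolean negation is explosive, however, so a paraconsistent reasoner has cause to do without it. The question is then whether all valid connections between safety and reachability can be derived inside the smaller language.

\subsection{Completeness and complexity}\label{sec:results}

For an update language $\Lg$, the calculus $\Up(\Lg)$ has those of the following schemata whose displayed connectives belong to $\Lg$. All formulas in a derivation belong to $\Lg$.
\begin{itemize}
\item[(L)] The usual axioms and rules for distributive lattices, including $\phi\vdash\phi$ and transitivity.
\item[(C)] $\phi\vdash\top$;\quad $\bot\vdash\phi$;\quad $\top\vdash\alpha\LD\top$;\quad $\alpha\circ\bot\vdash\bot$;\quad $\top\vdash K_G\top$;\quad $\top\vdash\WN\bot$.
\item[(Imp)] $\phi\land(\phi\supset\psi)\vdash\psi$;\quad $\psi\vdash\phi\supset\psi$;\quad $\top\vdash\phi\lor(\phi\supset\psi)$.
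\item[(DM)] $\phi\dashv\vdash\Neg\Neg\phi$;\quad from $\phi\vdash\psi$ infer $\Neg\psi\vdash\Neg\phi$.
\item[(N)] $\WN\phi\land\WN\psi\vdash\WN(\phi\lor\psi)$;\quad from $\phi\vdash\psi$ infer $\WN\psi\vdash\WN\phi$.
\item[(K1)] $K_G\phi\land K_G\psi\vdash K_G(\phi\land\psi)$;\quad $K_G\phi\vdash\phi$;\quad $K_G\phi\dashv\vdash\bigwedge_{a\in G}K_a\phi$.
\item[(K2)] From $\phi\vdash\psi$ infer $K_G\phi\vdash K_G\psi$.
\item[(K3)] $K_G^*\phi\vdash K_G(\phi\land K_G^*\phi)$;\quad from $\phi\vdash K_G(\psi\land\phi)$ infer $\phi\vdash K_G^*\psi$.
\item[(U1)] $\alpha\LD\phi\land\alpha\LD\psi\vdash\alpha\LD(\phi\land\psi)$.
\item[(U2)] $\alpha\circ(\phi\lor\psi)\vdash\alpha\circ\phi\lor\alpha\circ\psi$.
\item[(U3)] $\alpha\LD\phi\land\alpha\circ\psi\vdash\alpha\circ(\phi\land\psi)$.
\item[(U4)] $\alpha\LD(\phi\lor\psi)\vdash\alpha\LD\phi\lor\alpha\circ\psi$.
\item[(M)] From $\alpha\vdash\beta$ and $\phi\vdash\psi$ infer $\beta\LD\phi\vdash\alpha\LD\psi$ and $\alpha\circ\phi\vdash\beta\circ\psi$; likewise for $\LDI$ and $\CI$.
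\item[(F)] $\alpha\LDI\phi\dashv\vdash\alpha\LD(\phi\land\alpha\LDI\phi)$;\quad $\alpha\CI\phi\dashv\vdash\alpha\circ(\phi\lor\alpha\CI\phi)$.
\item[(I1)] From $\phi\vdash\alpha\LD\phi$ infer $\phi\vdash\alpha\LDI\phi$.
\item[(I2)] From $\alpha\circ\phi\vdash\phi$ infer $\alpha\CI\phi\vdash\phi$.
\end{itemize}
If $\Lg$ contains \emph{both} $\LDI$ and $\CI$, we add two rules:
\[
\text{(J1)}\ \ \frac{\phi\vdash\alpha\LD\phi\lor\psi\qquad\alpha\circ\psi\vdash\psi}{\phi\vdash\alpha\LDI\phi\lor\psi}
\qquad\qquad
\text{(J2)}\ \ \frac{\psi\land\alpha\circ\phi\vdash\phi\qquad\psi\vdash\alpha\LD\psi}{\psi\land\alpha\CI\phi\vdash\phi}
\]
The premises of (J1) ensure that the condition ``$\phi$ holds and $\psi$ fails'' is preserved by $\leadsto_\alpha$. Those of (J2) do the same for ``$\psi$ holds and $\phi$ fails''. Neither condition need be expressible by a formula of $\Lg$.

\begin{theorem}\label{thm:complete}
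For every update language $\Lg$, an $\Lg$-sequent is derivable in $\Up(\Lg)$ iff it is valid. An invalid sequent with $n$ subformulas has a countermodel with at most $4^n$ situations.
\end{theorem}

\noindent In particular, (L), (U1)--(U4) and (M) axiomatize the language $\{\land,\lor,\LD,\circ\}$ singled out in \cite{SPT}.

The usual completeness argument for iteration describes a set of states of a finite model by a formula and applies induction to that formula. Without implication, a formula can only describe a set of prime theories that is closed under supersets. In the presence of $\circ$, the required sets need not be of this kind. We overcome this by \emph{grafting} new update transitions onto prime theories. Grafting shows that, under suitable conditions, the effect of passing to a superset disappears after a bounded number of steps. Compactness then supplies a formula to which induction applies.

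\begin{theorem}\label{thm:complexity}
Validity of sequents in an update language $\Lg$ is EXPTIME-complete if
\begin{itemize}
\item[(i)] $\Lg$ contains $\supset$ and the group operators, or
\item[(ii)] $\Lg$ contains at least two of the following three items: the constants, $\LDI$, $\CI$.
\end{itemize}
For every other update language it is PSPACE-complete.
\end{theorem}

\noindent The lower bound in case (i) is the familiar one for common knowledge (cf.\ \cite{HM}) and uses no updates. Hence the theories of both languages studied in \cite{SPT} are EXPTIME-complete. By contrast, FDE without constants or implication stays in PSPACE when it is given the group operators, $\LD$, $\circ$ and either one of the iterated updates.

\section{Induction for iterated updates}\label{sec:iteration}

We now turn to the conjecture of \cite[Sect.~4]{SPT}. Its language has $\Neg,\land,\lor,\supset,K_G,K_G^*,\LD,\LDI$, with the abbreviations $\top:=p\supset p$, $\bot:=\Neg\top$, $\neg\phi:=\phi\supset\bot$ and $\alpha\circ\phi:=\neg(\alpha\LD\neg\phi)$.

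To describe the Hilbert system $\mathit{GrUpFDE}$ of that paper, read $\vdash$ as $\supset$ in our schemata. The system consists of classical logic for $\land,\lor,\supset$ with Modus Ponens; (DM), (K1)--(K3), (U1) and (M) for $\LD$; necessitation for $K_G$, $K_G^*$ and $\alpha\LD{}$; two De Morgan laws; and the first two schemata of (K1) for $K_G^*$.\footnote{Rule (K2) is absent from the printed list in \cite{SPT} but is used in the completeness proof there. We count it as part of the system.} The conjectured system, which we call $H$, adds (U1) and (M) for $\LDI$, the rule (I1), and
\[
\text{(A11)}\ \ \alpha\LDI\phi\supset\big(\alpha\LD\phi\land\alpha\LD(\alpha\LDI\phi)\big),
\qquad
\text{(A12)}\ \ \alpha\LD(\alpha\LDI\phi)\supset\alpha\LDI\phi .
\]
Let $H'$ be $H$ with (A12) replaced by the converse of (A11).

\begin{theorem}\label{thm:conjecture}
$H$ proves an invalid formula in which $\LDI$ does not occur, so it is unsound however $\LDI$ is interpreted. $H'$ is sound and weakly complete for the semantics of Subsection \ref{sec:defs}.
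\end{theorem}

The truth condition printed in \cite{SPT} also differs from ours, since it requires only the \emph{last} trigger of a sequence to support $\alpha$. On that condition the converse of (A11) fails: take $\alpha=\phi=\bot$ and a chain of two transitions with triggers $S$ and $\emptyset$. Our condition follows the informal reading given there. The operator of the printed condition is definable from ours as $\alpha\LD\phi\land\top\LDI(\alpha\LD\phi)$, so its logic is decidable as well.

One might expect the corrected conjecture, with the dual principles for $\CI$, to remain complete when negation and implication are removed. It does not.

\begin{theorem}\label{thm:plain}
Let $\Lg=\{\land,\lor,\LD,\circ,\LDI,\CI\}$. The valid sequent
\[
r\LD p\,\land\, r\LDI(r\LD p\lor q)\ \vdash\ r\LDI p\,\lor\, r\CI(p\land q)
\]
is not derivable in $\Up(\Lg)$ without (J1) and (J2), even if (U1)--(U4) are added for $\LDI$ and $\CI$.
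\end{theorem}

\section{Conclusion}

The completeness and decidability theorem of \cite{SPT} extends to all update languages, with an exact complexity bound in each case. The two rules (J1) and (J2) are all that has to be added when both iterated updates are present and Boolean negation is not.

Our results concern the class of all frames. We have not treated introspection axioms, special classes of updates, or fusion. It would also be natural to allow arbitrary regular expressions over updates. Our proof uses the fact that the relevant iterated formulas persist along a sequence of updates, and this fails for an operator such as ``after an even number of updates''.

\appendix
\section{Proofs}

Fix an update language $\Lg$ with set of formulas $\Fm$. From now on, an assertion $\phi\vdash\psi$ means derivability in $\Up(\Lg)$. The \emph{depth} $\md(\phi)$ is $0$ for variables and constants. The connectives $\land,\lor,\supset,\Neg$ take the maximum of the depths of their arguments, and every other connective adds one to this maximum. A formula is \emph{starred} if its main connective is $K_G^*$, $\LDI$ or $\CI$.

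\medskip
\noindent\textit{Prime theories.} A \emph{prime theory} is a set $x\subseteq\Fm$ that is closed under $\vdash$ and in which membership respects the classical truth tables of $\land$, $\lor$ and, if present, the constants. Thus $\emptyset$ and $\Fm$ are prime theories exactly when $\Lg$ has no constants. Let $X$ be the set of prime theories.

We use the Pair Extension Theorem \cite[92--95]{Restall}, that is, the prime filter theorem for distributive lattices: if $\Gamma$ and $\Delta$ are non-empty and no conjunction of members of $\Gamma$ entails a disjunction of members of $\Delta$, then some prime theory includes $\Gamma$ and is disjoint from $\Delta$. In particular, $\phi\vdash\psi$ iff every prime theory containing $\phi$ contains $\psi$.

If $\Neg$ is present, (DM) makes it an order-reversing involution of the Lindenbaum lattice. So $x^\star:=\{\chi\mid\Neg\chi\notin x\}$ defines an inclusion-reversing involution of $X$. If $\supset$ is present, prime theories respect its truth table by (Imp). In that case $x\subseteq y$ implies $x=y$, since $\chi\notin x$ gives $\chi\supset\bot\in x$.

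The set $X$ is closed in the product space $2^{\Fm}$, hence compact.

\begin{lemma}\label{lem:sep}
Let $A,B\subseteq X$ be non-empty and closed, with $x\not\subseteq y$ for all $x\in A$ and $y\in B$. Then some formula belongs to every member of $A$ and to no member of $B$.
\end{lemma}
\begin{proof}
Choose $\gamma_{xy}\in x\setminus y$. For fixed $x$, compactness of $B$ gives a finite conjunction $\gamma_x$ of these formulas that lies in $x$ and in no member of $B$. By compactness of $A$, a finite disjunction of the $\gamma_x$ is as required.
\end{proof}

When an antecedent $\alpha$ is fixed, we write $\Box\chi,\Diamond\chi,\Box^+\chi,\Diamond^+\chi$ for $\alpha\LD\chi$, $\alpha\circ\chi$, $\alpha\LDI\chi$, $\alpha\CI\chi$. Put
\[
x\prec z\quad\text{iff}\quad\{\chi\mid\Box\chi\in x\}\subseteq z\subseteq\{\chi\mid\Diamond\chi\in x\}.
\]
This relation is closed in $X^2$. By compactness, the set of $\prec$-predecessors of a closed set is closed. The next lemma is standard in positive modal logic \cite{Dunn,CJ}.

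\begin{lemma}\label{lem:exist}
\begin{itemize}
\item[(a)] If $\Box\psi\notin x$, then $x\prec z$ for some $z$ with $\psi\notin z$. If $x\subseteq y\prec y'\neq\Fm$, then $x\prec z\subseteq y'$ for some $z$.
\item[(b)] If $\Diamond\psi\in x$, then $x\prec z$ for some $z$ with $\psi\in z$. If $x\supseteq y\prec y'\neq\emptyset$, then $x\prec z\supseteq y'$ for some $z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $F=\{\chi\mid\Box\chi\in x\}$ and $I=\{\chi\mid\Diamond\chi\notin x\}$. By (U1) and (U2), $F$ is closed under $\land$ and $I$ under $\lor$.

(a) Let $D$ be $\{\delta\mid\delta\vdash\psi\}$ for the first claim and $\Fm\setminus y'$ for the second. Then $D$ is non-empty and closed under $\lor$, and $\Box\delta\notin x$ for all $\delta\in D$. We need $z\supseteq F$ disjoint from $D\cup I$. If $F=\emptyset$, there are no constants by (C), and we take $z=\emptyset$. Otherwise Pair Extension applies, unless $\phi\vdash\delta$ or $\phi\vdash\delta\lor\eta$ for some $\phi\in F$, $\delta\in D$, $\eta\in I$. By (M) and (U4) this would put $\Box\delta$ or $\Diamond\eta$ in $x$, which is impossible.

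(b) Let $D$ be $\{\delta\mid\psi\vdash\delta\}$ or $y'$. We need $z\supseteq F\cup D$ disjoint from $I$. If $I=\emptyset$, there are no constants and we take $z=\Fm$. Otherwise Pair Extension applies, since $\delta\vdash\eta$ or $\phi\land\delta\vdash\eta$ would put $\Diamond\eta$ in $x$ by (M) and (U3).
\end{proof}

\noindent\textit{Finite models.} Fix a sequent with $n$ subformulas. Let $\Phi$ consist of these subformulas and, if $\Neg$ is present, their De Morgan negations. Then $\Phi$ is closed under subformulas and $|\Phi|\le2n$.

A \emph{label} is an agent, the symbol $\WN$, or a formula in $\Phi$. We regard a pair $(\Gamma,\Delta)$ of subsets of $\Phi$ as asking for $\Gamma$ to be true and $\Delta$ to be untrue. Given a preorder $\le$ on $\Phi$, the \emph{$\ell$-context} $(\Gamma',\Delta')$ of this pair is defined as follows.
\begin{itemize}
\item For $\ell=a$: $\Gamma'$ consists of $\chi$ for each $K_G\chi\in\Gamma$, and of $\chi$ and $K_G^*\chi$ for each $K_G^*\chi\in\Gamma$, where $a\in G$; and $\Delta'=\emptyset$.
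\item For $\ell=\WN$: $\Gamma'=\emptyset$ and $\Delta'=\{\chi\mid\WN\chi\in\Gamma\}$.
\item For $\ell=\alpha$, with $\beta$ ranging over the formulas such that $\alpha\le\beta$: $\Gamma'$ consists of $\chi$ for each $\beta\LD\chi\in\Gamma$, and of $\chi$ and $\beta\LDI\chi$ for each $\beta\LDI\chi\in\Gamma$; and $\Delta'$ consists of $\chi$ for each $\beta\circ\chi\in\Delta$, and of $\chi$ and $\beta\CI\chi$ for each $\beta\CI\chi\in\Delta$.
\end{itemize}
The \emph{demands} of $(\Gamma,\Delta)$ are the following formulas.
\[
\begin{array}{lll}
\text{demand}&\text{permitted labels}&\text{goal}\\\hline
K_G\chi\text{ or }K_G^*\chi\text{ in }\Delta& a\in G&\chi\text{ untrue}\\
\WN\chi\text{ in }\Delta&\WN&\chi\text{ true}\\
\alpha\LD\chi\text{ or }\alpha\LDI\chi\text{ in }\Delta&\alpha&\chi\text{ untrue}\\
\alpha\circ\chi\text{ or }\alpha\CI\chi\text{ in }\Gamma&\alpha&\chi\text{ true}
\end{array}
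\]

A \emph{type} is a set $t\subseteq\Phi$ that respects the truth tables of $\land,\lor,\supset,\top,\bot$ on $\Phi$ and contains $\chi$ whenever it contains $K_G\chi$ or $K_G^*\chi$. Its contexts and demands are those of $(t,\Phi\setminus t)$. If $\Neg$ is present, types $t$ and $u$ are \emph{dual} if, for all $\Neg\chi\in\Phi$,
\[
\Neg\chi\in t\iff\chi\notin u\qquad\text{and}\qquad\Neg\chi\in u\iff\chi\notin t .
\]
By the choice of $\Phi$, a type has at most one dual.

For a set $W$ of types, let $|\alpha|=\{t\in W\mid\alpha\in t\}$, and let $\alpha\le\beta$ mean $|\alpha|\subseteq|\beta|$. For $t,u\in W$, write $t\to_\ell u$ if the $\ell$-context $(\Gamma',\Delta')$ of $t$ satisfies $\Gamma'\subseteq u$ and $\Delta'\cap u=\emptyset$. A demand of $t$ is \emph{met} in $W$ if a path with permitted labels leads from $t$ to a type that agrees with its goal. The path must have length one for an unstarred demand, and may have any positive length for a starred one. Call $W$ \emph{good} if all demands of its members are met and, when $\Neg$ is present, every member has a dual in $W$.

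\begin{lemma}\label{lem:truth}
A non-empty good set $W$ carries a model in which $v(\chi)=|\chi|$ for all $\chi\in\Phi$.
\end{lemma}
\begin{proof}
Take $\to_a$ for $R_a$; it is reflexive by the definition of a type. Take $\to_{-}$ for $R_-$. Let $\star$ send a type to its dual, or be the identity if $\Neg$ is absent. Put $v(p)=|p|$ and
\[
R=\{(t,|\alpha|,u)\mid\alpha\in\Phi,\ t\to_\alpha u\}.
\]
Argue by induction on $\chi$. The classical connectives are handled by the definition of a type, and $\Neg$ by duality. For an update formula with antecedent $\beta$, the induction hypothesis shows that $t\leadsto_\beta u$ iff $t\to_\alpha u$ for some $\alpha\le\beta$. Now let $\chi$ be any update formula, epistemic formula or weak negation. If $\chi$ is a demand of $t$, the path meeting it gives $\chi$ the required value at $t$. Otherwise the contexts give it the required value; for starred $\chi$ they pass $\chi$ itself along every relevant path.
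\end{proof}

From now on, unless stated otherwise, $W=\{\bar x\mid x\in X\}$, where $\bar x=x\cap\Phi$. This is a set of types, and $\alpha\le\beta$ iff $\alpha\vdash\beta$. Our aim is to show that it is good.

\medskip
\noindent\textit{Grafting.} Fix $\alpha\in\Phi$. An update formula with antecedent $\beta$, in $\Phi$ or not, is \emph{active} if $\alpha\vdash\beta$. It is a \emph{box} or a \emph{diamond} according to its main connective. The \emph{body} of $\beta\LD\chi$ and of $\beta\circ\chi$ is $\chi$. The body of $\beta\LDI\chi$ is $\chi\land\beta\LDI\chi$, and that of $\beta\CI\chi$ is $\chi\lor\beta\CI\chi$. Consider this condition on prime theories $x,z$:
\begin{equation}\label{eq:step}
\begin{gathered}
\text{every active box in $x$ has its body in $z$, and}\\
\text{every active diamond whose body is in $z$ belongs to $x$.}
\end{gathered}
\end{equation}
By (M) and (F), $x\prec z$ implies \eqref{eq:step}. In turn, \eqref{eq:step} implies $\bar x\to_\alpha\bar z$.

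For arbitrary $x,z\in X$ we now build a theory that behaves like a copy of $x$ with one extra transition, leading to $z$. Adding a new root in this way is an idea behind the rigidity arguments for free modal fixpoint algebras \cite{Santocanale,SV}.

Write $x^0=x$ and $x^1=x^\star$. Define sets $w^0,w^1$ by simultaneous recursion on formulas. (If $\Neg$ is absent, only the superscript $0$ is used.)
\begin{itemize}
\item The connectives $\land,\lor,\supset,\top,\bot$ follow their truth tables, and $\Neg\chi\in w^j$ iff $\chi\notin w^{1-j}$.
\item $K_G\chi\in w^j$ iff $K_G\chi\in x^j$ and $\chi\in w^j$; likewise for $K_G^*\chi$.
\item An active box is in $w^0$ iff it is in $x$ and its body is in $z$.
\item An active diamond is in $w^0$ iff it is in $x$ or its body is in $z$.
\item In all remaining cases, a formula is in $w^j$ iff it is in $x^j$.
\end{itemize}
Put $g(x,z)=w^0$.

\begin{lemma}\label{lem:graft}
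$g(x,z)$ is a prime theory, and $\overline{g(x,z)}\to_\alpha\bar z$.
\end{lemma}
\begin{proof}
The pair $g(x,z),z$ satisfies \eqref{eq:step} by definition, so only closure under $\vdash$ needs proof. We show by induction on derivations that every derivable sequent \emph{holds}, meaning that for each $j$, if its left side is in $w^j$, so is its right side.

The cases (L), (C), (Imp) and (DM) follow directly from the clauses. For (N), the displayed weak negations have the same values as in the prime theory $x^j$. The cases (K1), (K2) and the axiom of (K3) follow by combining the corresponding fact about $x^j$ with the condition on the argument in $w^j$. For the rule of (K3), let $\phi\in w^j$. The induction hypothesis gives $K_G(\psi\land\phi)\in w^j$. Hence $\psi\in w^j$ and $K_G(\psi\land\phi)\in x^j$. Then $\phi\in x^j$ by (K1), so $K_G^*\psi\in x^j$, and therefore $K_G^*\psi\in w^j$.

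In an instance of (U1)--(U4) or (F), the outermost update formulas have a common antecedent $\beta$. If they are inactive, or if $j=1$, their values are those in $x^j$. Suppose that they are active and $j=0$. Then (U1) and (U2) hold because $x$ and $z$ are prime theories. The two sides of (F) have the same body and the same value in $x$. For (U3), we have $\beta\LD\phi\in x$ and $\phi\in z$, and also $\beta\circ\psi\in x$ or $\psi\in z$. So $\beta\circ(\phi\land\psi)\in x$ or $\phi\land\psi\in z$. For (U4), suppose $\beta\LD(\phi\lor\psi)\in w^0$ and $\beta\circ\psi\notin w^0$. Then $\beta\LD\phi\in x$ by (U4), and $\phi\in z$ by primeness.

A conclusion of (M) is respected by $x^j$, and the body of its left side entails the body of its right side. For boxes, if the right side is active then so is the left. For diamonds, if the left side is active then so is the right. Hence the conclusion holds. This case uses only the derivability of the premises, and not the induction hypothesis, so we may use (M) freely below.

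Consider (J1), with antecedent $\beta$, and let $\phi\in w^j$, $\psi\notin w^j$. The induction hypothesis gives $\beta\LD\phi\in w^j$ and $\beta\circ\psi\notin w^j$. Since the conclusion is derivable, so is $\phi\vdash(\phi\land\beta\LDI\phi)\lor\psi$. By (M), (U4) and (F), we get $\beta\LDI\phi\in w^j$.

For (J2), let $\psi$ and $\beta\CI\phi$ be in $w^j$. The induction hypothesis gives $\beta\LD\psi\in w^j$, so $\beta\circ(\psi\land(\phi\lor\beta\CI\phi))\in w^j$ by (F) and (U3). Since the conclusion is derivable, so is $\psi\land(\phi\lor\beta\CI\phi)\vdash\phi$. Thus $\beta\circ\phi\in w^j$ by (M), and $\phi\in w^j$ by the induction hypothesis. Omitting $\psi$ from these two arguments gives the cases (I1) and (I2).
\end{proof}

Fix an integer $d$ greater than the depth of every formula in $\Phi$.

\begin{lemma}\label{lem:transfer}
Let $x_0\prec\dots\prec x_d$ and $y_0\prec\dots\prec y_d$. Suppose that either
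\begin{itemize}
\item[(a)] for all $i$, $x_i\subseteq y_i$ and the two contain the same active $\CI$-formulas of $\Phi$; or
\item[(b)] for all $i$, $x_i\supseteq y_i$ and the two contain the same active $\LDI$-formulas of $\Phi$.
\end{itemize}
Then $\bar y_d$ is reachable from $\bar x_0$ along $\to_\alpha$.
\end{lemma}
\begin{proof}
If $\supset$ is present, then $x_i=y_i$ and we are done. Assume that it is absent. Put $w_d=y_d$ and $w_i=g(x_i,w_{i+1})$ for $i<d$, and let $w_i^0,w_i^1$ be the sets defined in this graft. By Lemma \ref{lem:graft},
\[
\bar w_0\to_\alpha\dots\to_\alpha\bar w_d=\bar y_d ,
\]
so it suffices to prove $\bar w_0=\bar x_0$.

\emph{First, $w_i$ lies between $x_i$ and $y_i$ with respect to inclusion.} We use downward induction on $i$, the case $i=d$ being trivial. For $i<d$ we show, by induction on $\chi$, that if $w_i^j$ and $x_i^j$ disagree on $\chi$, then $w_i^j$ and $y_i^j$ agree on $\chi$. For $\land$ and $\lor$ this follows from monotonicity, because $x_i^j$ and $y_i^j$ are comparable. For $\Neg$ it is the induction hypothesis for $1-j$. Disagreement can arise in only three other ways.
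\begin{itemize}
\item $\chi$ is $K_G\eta$ or $K_G^*\eta$, with $\chi\in x_i^j$ and $\eta\notin w_i^j$. As $\chi\vdash\eta$, we have $\eta\in x_i^j$. So $\eta\notin y_i^j$, and $\chi\notin y_i^j$.
\item $j=0$ and $\chi$ is an active box in $x_i$ whose body is not in $w_{i+1}$. The body is in $x_{i+1}$ by \eqref{eq:step}, so it is not in $y_{i+1}$. Hence $\chi\notin y_i$.
\item $j=0$ and $\chi$ is an active diamond outside $x_i$ whose body is in $w_{i+1}$. The body is not in $x_{i+1}$ by \eqref{eq:step}, so it is in $y_{i+1}$. Hence $\chi\in y_i$.
\end{itemize}

\emph{Second, $w_i^j$ and $x_i^j$ agree on every $\chi\in\Phi$ with $\md(\chi)<d-i$.} We use induction on $\chi$, for all $i$ and $j$ at once. The epistemic cases follow from the induction hypothesis together with $K_G\eta\vdash\eta$ and $K_G^*\eta\vdash\eta$. The only other case that is not immediate has $j=0$ and $\chi$ active.

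If $\chi$ is unstarred, its body is in $\Phi$ and has depth less than $d-i-1$. So $w_{i+1}$ and $x_{i+1}$ agree on the body. By \eqref{eq:step} for $x_i,x_{i+1}$, the graft does not change the value of $\chi$.

Let $\chi$ be starred. Grafting can only remove boxes and add diamonds. In case (a) we have $x_i\subseteq w_i\subseteq y_i$, so no box is removed; and if $\chi$ is a diamond, then $x_i$ and $y_i$ agree on it by assumption, hence so does $w_i$. In case (b) we have $y_i\subseteq w_i\subseteq x_i$, so no diamond is added; and if $\chi$ is a box, all three theories agree on it.

Taking $i=j=0$ gives $\bar w_0=\bar x_0$.
\end{proof}

\begin{lemma}\label{lem:star}
All demands of the forms $\alpha\LDI\psi$ and $\alpha\CI\psi$ are met in $W$.
\end{lemma}
\begin{proof}
\emph{The box.} Let $\Box^+\psi\in\Phi$ and $\theta=\psi\land\Box^+\psi$. By (F), $\theta\vdash\Box\theta$. Let $Z$ be the set of $x\in X$ such that $\psi$ belongs to every type reachable from $\bar x$ in zero or more $\to_\alpha$-steps. Membership in $Z$ depends only on $\bar x$, so $Z$ is clopen. It is also closed under $\prec$-successors. We claim that
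\begin{equation}\label{eq:claim}
\theta\in x\quad\text{for all }x\in Z.
\end{equation}
This suffices: if $\Box^+\psi\notin x$, then (F) and Lemma \ref{lem:exist} give $x\prec z$ with $\theta\notin z$. So $z\notin Z$, and the demand is met by a path through $\bar z$.

Let $P$ be the set of active $\CI$-formulas in $\Phi$. By (M) and (F), $\Diamond\pi\vdash\pi$ for each $\pi\in P$. Suppose that \eqref{eq:claim} fails, and choose a counterexample $c$ for which $Q=P\setminus c$ is maximal under inclusion. The set $N=\{y\in X\mid y\cap Q=\emptyset\}$ is clopen and closed under successors. Define the closed sets
\begin{align*}
A&=\{x\in Z\cap N\mid\theta\notin x\},\\
B&=\{y\in X\mid\psi\notin y\}\cup\{y\in N\mid y\prec^d z\text{ for some $z\notin Z$ with }\theta\notin z\}.
\end{align*}
We have $c\in A$. By maximality, $P\setminus x=Q$ for every $x\in A$.

Suppose that $x\subseteq y$ with $x\in A$ and $y\in B$. Since $\psi\in x$, there is a path $y=y_0\prec\dots\prec y_d$ in $N$ with $y_d\notin Z$ and $\theta\notin y_d$. As $\theta\vdash\Box\theta$, no $y_i$ contains $\theta$. Lemma \ref{lem:exist}(a) gives a path $x=x_0\prec\dots\prec x_d$ with $x_i\subseteq y_i$. Each $x_i$ lies in $Z\cap N$ and omits $\theta$, so it lies in $A$. Hence $x_i\cap P=P\setminus Q=y_i\cap P$. By Lemma \ref{lem:transfer}(a), $\bar y_d$ is reachable from $\bar x$. So $y_d\in Z$, a contradiction.

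By Lemma \ref{lem:sep}, some $\gamma$ belongs to all members of $A$ and to no member of $B$. (If $B=\emptyset$, take $\gamma=\psi$.) Put $\delta=\gamma\lor\theta$. Then $\delta\vdash\psi$, and $\delta$ belongs to every member of $Z\cap N$. Moreover,
\[
y\in N\text{ and }\delta\in y\quad\text{imply}\quad\Box^d\delta\in y .
\]
This is clear if $\theta\in y$. If $\gamma\in y$, then $y\notin B$, so every $z$ with $y\prec^dz$ lies in $Z\cap N$ or contains $\theta$. Every such $z$ thus contains $\delta$, and Lemma \ref{lem:exist}(a) gives $\Box^d\delta\in y$.

Let $\iota=\bigwedge_{i<d}\Box^i\delta$. By (U1), every $y\in N$ containing $\iota$ contains $\Box\iota$. If $Q=\emptyset$, this means $\iota\vdash\Box\iota$, and (I1) gives $\iota\vdash\Box^+\iota$. If $Q\neq\emptyset$, both iterated updates are in $\Lg$. With $\varepsilon=\bigvee Q$ we then have $\iota\vdash\Box\iota\lor\varepsilon$ and $\Diamond\varepsilon\vdash\varepsilon$, so (J1) gives $\iota\vdash\Box^+\iota\lor\varepsilon$.

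Since $Z\cap N$ is closed under successors, Lemma \ref{lem:exist}(a) gives $\iota\in c$. Also $c\cap Q=\emptyset$, so in both cases $\Box^+\iota\in c$. As $\iota\vdash\psi$, we obtain $\theta\in c$, contrary to the choice of $c$.

\smallskip
\emph{The diamond.} Let $\Diamond^+\psi\in\Phi$ and $\theta=\psi\lor\Diamond^+\psi$, so that $\Diamond\theta\vdash\theta$. Now let $Z$ consist of those $x$ for which $\psi$ belongs to no type reachable from $\bar x$ in zero or more $\to_\alpha$-steps. By (F) and Lemma \ref{lem:exist}(b), it suffices to show that no member of $Z$ contains $\theta$.

Let $P$ be the set of active $\LDI$-formulas in $\Phi$, so that $\pi\vdash\Box\pi$ for $\pi\in P$. Choose a counterexample $c$ with $Q=P\cap c$ maximal, and put $N=\{y\in X\mid Q\subseteq y\}$. Again $Z$ and $N$ are clopen and closed under successors. Let
\begin{align*}
A&=\{x\in Z\cap N\mid\theta\in x\},\\
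B&=\{y\in X\mid\psi\in y\}\cup\{y\in N\mid y\prec^d z\text{ for some $z\notin Z$ with }\theta\in z\}.
\end{align*}
Suppose that $y\subseteq x$ with $y\in B$ and $x\in A$. Then $\psi\notin y$, so there is a path $y=y_0\prec\dots\prec y_d\notin Z$ in $N$, all of whose members contain $\theta$. Lemma \ref{lem:exist}(b) gives a path from $x$ with $x_i\supseteq y_i$. It lies in $A$, so $x_i\cap P=Q=y_i\cap P$. Lemma \ref{lem:transfer}(b) gives $y_d\in Z$, a contradiction.

Hence some $\gamma$ belongs to all members of $B$ and to no member of $A$; if $B=\emptyset$, take $\gamma=\psi$. Put $\delta=\gamma\land\theta$. Then $\psi\vdash\delta$, and no member of $Z\cap N$ contains $\delta$. If $y\in N$ and $\Diamond^d\delta\in y$, then $y\prec^dz$ for some $z\in N$ containing $\delta$. Thus $z\notin Z$ and $\theta\in z$, so $y\in B$ and $\theta\in y$. Therefore $\delta\in y$.

Let $\iota=\bigvee_{i<d}\Diamond^i\delta$ and $\varepsilon=\bigwedge Q$. By (U2) and (U1), $\varepsilon\land\Diamond\iota\vdash\iota$ and $\varepsilon\vdash\Box\varepsilon$. So (J2) gives $\varepsilon\land\Diamond^+\iota\vdash\iota$. (If $Q=\emptyset$, omit $\varepsilon$ and use (I2).) By Lemma \ref{lem:exist}(b), $\iota\notin c$. As $Q\subseteq c$, also $\Diamond^+\iota\notin c$. Since $\psi\vdash\iota$, we obtain $\theta\notin c$, a contradiction.
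\end{proof}

\noindent\textbf{Theorem \ref{thm:complete}.} \textit{For every update language $\Lg$, an $\Lg$-sequent is derivable in $\Up(\Lg)$ iff it is valid. An invalid sequent with $n$ subformulas has a countermodel with at most $4^n$ situations.}
\begin{proof}
The axioms are valid and the rules preserve validity in each model. For (M), note that $\leadsto_\alpha$ grows with $v(\alpha)$. For the induction rules use induction on the length of a path; the invariants for (J1) and (J2) were given after their statement.

For completeness we show that $W$ is good. The type $\overline{x^\star}$ is dual to $\bar x$. Update demands are met by Lemmas \ref{lem:exist} and \ref{lem:star}. Three kinds of demands remain.

Let $\WN\psi\notin x$. By (N), the set $I=\{\chi\mid\WN\chi\in x\}$ is closed under $\lor$, and $\psi$ entails none of its members. Take a prime theory $z$ containing $\psi$ and disjoint from $I$. (If $I=\emptyset$, there are no constants and $z=\Fm$ will do.) Then $\bar x\to_-\bar z$.

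Let $K_G\psi\notin x$, where $\psi$ need not be in $\Phi$. Then $K_a\psi\notin x$ for some $a\in G$. The set $F=\{\chi\mid K_a\chi\in x\}$ is closed under $\land$ and $\vdash$, and omits $\psi$. Take a prime theory $z\supseteq F$ omitting $\psi$. (If $F=\emptyset$, there are no constants and $z=\emptyset$ will do.) By (K1) and (K3), $\bar x\to_a\bar z$.

For common knowledge we follow \cite{Nishimura,SPT}. Let $K_G^*\psi\in\Phi$, and let $T$ be the set of types reachable from $\bar x$ by non-empty paths with labels in $G$. Suppose that all of them contain $\psi$. Since $t\subseteq u$ implies $t\to_au$, the set $T$ contains $\bar x$ and is closed under supersets in $W$. So $\gamma=\bigvee_{t\in T}\bigwedge t$ belongs to a prime theory $y$ iff $\bar y\in T$. The preceding paragraph now gives $\gamma\vdash K_G(\psi\land\gamma)$. By (K3), $\gamma\vdash K_G^*\psi$, and so $K_G^*\psi\in x$. By contraposition, demands of this form are met.

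Thus $W$ is good. If the fixed sequent is not derivable, some prime theory contains its left side and omits its right side. Lemma \ref{lem:truth} then refutes the sequent in a model with $|W|\le2^{2n}$ situations.
\end{proof}

\noindent\textbf{Theorem \ref{thm:complexity}.} \textit{Validity in an update language $\Lg$ is EXPTIME-complete if (i) $\Lg$ contains $\supset$ and the group operators, or (ii) $\Lg$ contains at least two of the three items: constants, $\LDI$, $\CI$. Otherwise it is PSPACE-complete.}
\begin{proof}
\emph{Membership in EXPTIME.} We use elimination of types \cite{Pratt}. Start with all types, and repeatedly delete a type that has an unmet demand or lacks a required dual in the current set. After each deletion recompute $\le$ and the relations $\to_\ell$. This takes time $2^{O(n)}$, apart from reading the input, and ends with a good set.

Enlarging a set of types shrinks $\le$, hence shrinks the contexts, and so preserves all transitions. It follows that no member of a good set is ever deleted. By Lemma \ref{lem:truth} and the proof of Theorem \ref{thm:complete}, the sequent is invalid iff some surviving type contains its left side and omits its right side.

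\smallskip
\emph{Membership in PSPACE.} If (i) and (ii) fail, one of the following holds:
\begin{itemize}
\item[(a)] $\Lg$ has $\supset$ and has no starred formulas;
\item[(b)] $\Lg$ has constants and has none of $\supset,\LDI,\CI$;
\item[(c)] $\Lg$ has no constants, hence no $\supset$, and has at most one of $\LDI,\CI$.
\end{itemize}
We use tableaux in the style of \cite{Ladner}. Assume for now that we have a table of the relation $\vdash$ on the antecedents occurring in the input, and compute contexts from it.

A \emph{task} is a pair $(\Gamma,\Delta)$ of sets of subformulas of the input, in which at most one starred demand is \emph{marked}. It is \emph{realizable} if some situation satisfies all of $\Gamma$ and none of $\Delta$. An \emph{expansion} consists of two pairs $(\Gamma_0,\Delta_0)$ and $(\Gamma_1,\Delta_1)$. They are obtained from $(\Gamma,\Delta)$ and $(\emptyset,\emptyset)$ by closing under the classical signed tableau rules for $\land,\lor,\supset$, with one alternative chosen at each branching, and under the rules
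\[
\Neg\chi\in\Gamma_j\Rightarrow\chi\in\Delta_{1-j},\qquad
\Neg\chi\in\Delta_j\Rightarrow\chi\in\Gamma_{1-j},\qquad
K_G\chi\in\Gamma_j\text{ or }K_G^*\chi\in\Gamma_j\Rightarrow\chi\in\Gamma_j .
\]
We require $\Gamma_j\cap\Delta_j=\emptyset$, $\bot\notin\Gamma_j$ and $\top\notin\Delta_j$. The mark, if any, stays on its occurrence in $(\Gamma_0,\Delta_0)$.

To form a \emph{child} for a demand $e$ of $(\Gamma_j,\Delta_j)$, take the context of this pair for a permitted label. Then either add the goal formula on the side required by the goal, or, if $e$ is starred, add $e$ on its own side and mark it. A \emph{tableau} is a finite tree of tasks in which each node has an expansion and one child for each demand of that expansion. As an exception, in case (c) a task with an empty side is a leaf. Such a task is realizable by Lemma \ref{lem:truth}, since $\emptyset$ and $\Fm$ are prime theories.

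Give an unmarked formula $\chi$ the weight $2\md(\chi)+1$, and a marked one the weight $2\md(\chi)$. The weight of a side is the maximum weight of its members, or $0$ if it is empty. The \emph{rank} of a task is the larger of the two weights in case (a), and their sum in cases (b) and (c). Call a child a \emph{continuation} if it is formed for the marked demand of its parent and marks it again. We claim that \emph{a continuation has at most the rank of its parent, and every other child has smaller rank}.

In case (a) all formulas lose depth in passing to a child. In the other cases $\supset$ is absent. So $\Gamma_0\cup\Delta_1$ descends from $\Gamma$, and $\Delta_0\cup\Gamma_1$ descends from $\Delta$; the marked formula triggers no expansion rule. Forming a child keeps the two sides apart, exchanging them for the label $\WN$. The two sides of a child therefore descend from different sides of its parent, and neither gains weight.

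Suppose the child is not a continuation. Then a side loses weight if it descends from a non-empty side and the context carries no starred formula over to it unchanged. For the labels $a$ and $\WN$, and for all labels in case (b), this applies to the side that receives the goal or the marked demand. For an update label in case (c), both sides of the parent are non-empty, and it applies to one of the two sides because $\LDI$ or $\CI$ is missing. This proves the claim.

A realizable task has a tableau. Choose the expansion according to the truth values at a realizing situation $s$ and at $s^\star$. For each demand, follow the first edge of a shortest non-empty witnessing path. Add the goal if this path has length one, and mark the demand otherwise. The child is realized at the end of that edge, because a trigger supporting $\alpha$ supports every $\beta$ with $\alpha\vdash\beta$. Along a branch the rank never increases. When it stays the same, the distance to the goal of the marked demand decreases. So the tree is finite.

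Conversely, a task with a tableau is realizable, by induction on the tableau. Take the disjoint union of models realizing its children and of the model on $W$ from Theorem \ref{thm:complete}. Add situations $s_0,s_1$, exchanged by $\star$ and carrying all $R_a$-loops. Make a variable true at $s_j$ iff it is in $\Gamma_j$. For each demand of $(\Gamma_j,\Delta_j)$, add an edge with the chosen label from $s_j$ to a situation realizing the child. For a label $\alpha$, use the trigger $|\alpha|\subseteq W$. Truth at old situations is unchanged, so this trigger supports $\beta\in\Phi$ iff $\alpha\vdash\beta$. Induction on formulas, using the expansion rules, contexts and goals, shows that $s_j$ realizes $(\Gamma_j,\Delta_j)$.

We can search for a tableau nondeterministically and depth first. A node has at most one continuation; visit it last, discarding the node when doing so. Ranks then decrease strictly along the stack, so polynomial space suffices. By Savitch's theorem, realizability is decidable in deterministic polynomial space, given the table.

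Finally, compute the entries $\alpha\vdash\beta$ of the table in order of increasing $\max(\md(\alpha),\md(\beta))$. By Theorem \ref{thm:complete}, each entry is decided by testing the task $(\{\alpha\},\{\beta\})$. This needs only earlier entries, since antecedents inside $\alpha$ and $\beta$ have smaller depth. The table has at most $n^2$ entries, so validity is in PSPACE.

\smallskip
\emph{Lower bounds.} Satisfiability in the modal logic $\mathbf K$ is PSPACE-hard \cite{Ladner}. Global satisfiability asks whether a formula is true at all worlds of some model. It is EXPTIME-hard both for arbitrary and for reflexive Kripke models \cite{CL}.

Let $\chi$ be a modal formula built from literals by $\land,\lor,\Box,\Diamond$. Read its modalities as updates with a fresh variable $r$ as antecedent. Each of our models gives a Kripke relation $\leadsto_r$, and every Kripke relation arises in this way, by using the trigger $\emptyset$.

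Obtain $\chi'$ by replacing each $\neg p$ with a fresh variable $p'$, and put $e=\bigvee_p(p\land p')$, where $p$ ranges over the variables of $\chi$. Consider the sequents
\[
\chi'\vdash\textstyle\bigvee_{i\le\md(\chi')}\Diamond^ie
\qquad\text{and}\qquad
\chi'\land\Box^+\chi'\vdash e\lor\Diamond^+e .
\]
The first is invalid iff $\chi$ is satisfiable, and the second is invalid iff $\chi$ is globally satisfiable. In one direction, interpret $p'$ as the complement of $p$. In the other, $p'$ implies $\neg p$ at every relevant reachable situation, and $\chi'$ is monotone in $p'$. This gives PSPACE-hardness for all update languages, and EXPTIME-hardness when both iterated updates are present.

If the constants are present, we simulate variables by modal formulas (cf.\ \cite{Halpern}). Obtain $\chi''$ by replacing the literals $p$ and $\neg p$ with the complementary formulas $p\circ\top$ and $p\LD\bot$. Every Kripke model can be represented in this way. Add a new situation $s_q$ for each variable $q$, including $r$, and put $v(q)=\{s_q\}$. Give each old edge the trigger $\{s_r\}$, and add a loop with trigger $\{s_p\}$ at each world where $p$ was true. Let $\xi$ be the negation normal form of $\neg\chi$. Each of the sequents
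\[
\chi''\land\Box^+\chi''\vdash\bot
\qquad\text{and}\qquad
\top\vdash\xi''\lor\Diamond^+\xi''
\]
is then invalid iff $\chi$ is globally satisfiable. This completes case (ii).

In case (i), Boolean negation is definable. Read the modalities of $\chi$ as $K_a$ and $\neg K_a\neg$. Then the sequent $K^*_{\{a\}}\chi\vdash\bot$ is invalid iff $\chi$ is globally satisfiable in a reflexive model.
\end{proof}

\noindent\textbf{Theorem \ref{thm:conjecture}.} \textit{$H$ proves an invalid formula in which $\LDI$ does not occur. $H'$ is sound and weakly complete for the semantics of Subsection \ref{sec:defs}.}
\begin{proof}
Both systems prove $\bot\supset\phi$, by applying (DM) to $\Neg\phi\supset\top$. So they contain classical logic with the negation $\neg$.

Fix a variable as antecedent and reason in $H$. By (M) we have $\Box\bot\supset\Box\Box\bot$, so (I1) gives $\Box\bot\supset\Box^+\Box\bot$. Applying (M) and then (A12) gives $\Box^2\bot\supset\Box^+\Box\bot$. Repeating this step gives $\Box^3\bot\supset\Box^+\Box\bot$. By (A11), $H$ proves $\Box^3\bot\supset\Box^2\bot$. This formula fails at the start of a chain of exactly two transitions with trigger $\emptyset$.

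Soundness of $H'$ is checked as in Theorem \ref{thm:complete}. For completeness, let $\Lg$ be the update language with the constants, $\supset$, $\Neg$, the group operators and $\LDI$. Translate its sequents by reading $\vdash$ as $\supset$ and expanding $\top,\bot,\circ$ as in Section \ref{sec:iteration}.

The translations of (L), (Imp) and (C) follow in $H'$ from classical logic, necessitation and (M). By (U1), (M) and necessitation, each $\alpha\LD{}$ is a normal box, and $\alpha\circ{}$ is its Boolean dual. This gives (U2)--(U4), and (M) for $\circ$ follows by contraposition. Axiom (F) follows from (A11), its converse and normality. The remaining schemata of $\Up(\Lg)$ belong to $H'$; they do not include (J1) or (J2), since $\CI$ is absent. So $H'$ proves the translation of every derivable sequent. If $\phi$ is valid, then $\top\vdash\phi$ by Theorem \ref{thm:complete}, and $H'$ proves $\phi$.
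\end{proof}

\noindent\textbf{Theorem \ref{thm:plain}.} \textit{For $\Lg=\{\land,\lor,\LD,\circ,\LDI,\CI\}$, the valid sequent $r\LD p\land r\LDI(r\LD p\lor q)\vdash r\LDI p\lor r\CI(p\land q)$ is not derivable without (J1) and (J2), even if (U1)--(U4) are added for $\LDI$ and $\CI$.}
\begin{proof}
Suppose that the left side holds at $x$ and $r\CI(p\land q)$ fails there. All $\leadsto_r$-successors of $x$ satisfy $p$. If $x\leadsto_r^+z$ and $z$ satisfies $p$, then $z$ does not satisfy $q$, so it satisfies $r\LD p$. By induction on paths, $r\LDI p$ holds at $x$. Thus the sequent is valid.

Define sets of formulas $u,w$ by recursion. The only variable in $u$ is $p$, and the only variable in $w$ is $q$. Both sets respect the truth tables of $\land$ and $\lor$. An update formula with right argument $\chi$ is in $w$ iff $\chi\in w$. For $u$ put
\begin{gather*}
\alpha\LD\chi\in u\iff\alpha\circ\chi\in u\iff\chi\in u,\\
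\alpha\LDI\chi\in u\iff\chi\in u\cap w,\qquad\alpha\CI\chi\in u\iff\chi\in u\cup w .
\end{gather*}
The set $u$ contains the left side of our sequent and omits its right side. It remains to show that $u$ and $w$ are closed under the sequents derivable in the modified calculus. All axioms, including the added ones, are checked directly, and so are the lattice rules and (M). For (I1) and (I2) we use the fact that derivable premises are valid.

Take the frame on $\mathbb N$ with transitions from $k+1$ to $k$ and from $0$ to $0$, all with trigger $\emptyset$. Make only $q$ true at $0$, so that $0$ satisfies exactly the formulas in $w$.

First make all variables true at every $k>0$. By induction on formulas, members of $w$ hold everywhere, and each member of $u$ holds at all sufficiently large $k$. If $\phi\vdash\alpha\LD\phi$ is valid and $\phi\in u$, the truth of $\phi$ therefore propagates down to $0$. So $\phi\in w$ and $\alpha\LDI\phi\in u$.

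Next make all variables false at every $k>0$. Now formulas outside $w$ fail everywhere, and each formula outside $u$ fails at all sufficiently large $k$. If $\alpha\circ\phi\vdash\phi$ is valid and $\phi\notin u$, the failure of $\phi$ propagates down to $0$. So $\phi\notin w$ and $\alpha\CI\phi\notin u$.

Hence $u$ is closed under the conclusions of (I1) and (I2). For $w$ this is immediate.
\end{proof}

\end{document}
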